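# Group Membership in Short Panels with Exchangeable Errors: T Periods Identify T!/2 Slope Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what can be learned about latent group memberships when the number of periods $T$ is fixed, the coefficients are unknown, and every unit has its own error distribution. Units are independent, and errors are exchangeable over time given regressors and membership. With time-invariant slopes and continuously distributed regressors, $G$ groups are always identified if and only if $T!\ge 2G$. Necessity holds even for errors that are i.i.d. over time within each unit. Identification covers the whole joint distribution of memberships and data. With group-specific time effects and an overlap condition, $G<\lfloor T/2\rfloor!$ suffices for almost every value of the effects.

We construct a joint confidence set for coefficients and memberships that is valid in finite samples. Under the identification conditions, random sampling and integrable regressors, it locates the coefficients at rate $\sqrt N$. Its size has the smallest exponential order available to someone who knows the data generating process. Under the same conditions, we consistently estimate the misclassification rate of any clustering algorithm. Without a group structure, the first $T!-1$ moments of a bounded scalar slope are identified, and the next one in general is not.

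**Keywords:** Panel data, latent groups, fixed $T$, exchangeability, identification, confidence set, misclassification

**JEL codes:** C14, C23, C38

## 1. Introduction

In a panel model with latent groups, each of $N$ units follows one of $G$ regression curves, and a clustering algorithm guesses which. Dzemski and Okui (2018, henceforth DO) stress that these guesses are often wrong. They introduce confidence sets that measure the uncertainty. Their theory lets $T$ grow and presupposes a precise estimator of the curves.

Membership is most uncertain in short panels, such as the seven-period panel in one of DO's applications. With $T$ fixed, a positive share of units is typically misclassified however large $N$ is, and the *kmeans* estimator of the curves is in general inconsistent. It is then unclear whether the uncertainty can be measured at all. If every unit has its own error distribution, a unit that appears to follow one curve may follow another and have unusual errors.

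We answer this question for errors that are exchangeable over time. The leading case is a fixed effect plus i.i.d. shocks from a unit-specific distribution. That distribution may depend in any way on the unit's regressors and group, and it need not have moments.

Our first result is the exact number of periods needed. With time-invariant slopes and continuously distributed regressors, the slopes and the joint distribution of memberships and data are always identified if and only if $T!\ge 2G$. The number of regressors plays no role and may exceed $T$.

| Periods $T$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Largest $G$ that is always identified | 3 | 12 | 60 | 360 | 2520 |

With group-specific time effects we obtain a sufficient condition, $G<\lfloor T/2\rfloor!$. It applies to almost every value of the effects, under an overlap condition.

Our second result is a confidence set for coefficients and memberships that needs no preliminary estimator and is valid for every $N$ and $T$. Under the identification conditions, random sampling and integrable regressors, its projection on the coefficients shrinks at rate $N^{-1/2}$. It contains at most $\exp(NH+o_p(N))$ membership vectors, where $H$ is the conditional entropy of a unit's group given its data. Knowing the coefficients and the error distributions would not improve this exponent. We also estimate the membership probabilities consistently, and hence the misclassification rate of any algorithm.

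Our third result drops the group structure. For one regressor without ties and an arbitrarily distributed bounded slope, $T!-1$ moments of the slope are identified. In the worst case, the identified set for its distribution has Wasserstein diameter of exact order $1/T!$.

The factorial has a simple source. Evaluate the conditional characteristic function of a unit's outcomes at the $T!$ rearrangements of one frequency vector. Each group's error distribution contributes the same number to all of them, while its regression curve does not. This gives $T!$ equations with only $G$ nuisance values.

Our assumptions and DO's are not nested. They allow cross-sectional dependence and error distributions that change over time. We allow fixed effects, heavy tails and fixed $T$. Exchangeability excludes autoregressive errors and, in general, lagged outcomes. Only our coverage result is uniform over data generating processes, and the constants in the rates may be large when $G$ is large. We report no simulations.

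Section 2 reviews earlier work, Section 3 gives the model and Section 4 the procedure. Section 5 states the identification and asymptotic results. The Appendix contains all proofs.

## 2. Related Literature

Bonhomme and Manresa (2015) and Su, Shi, and Phillips (2016) estimate grouped panels under conditions that make misclassification vanish. Dzemski and Okui (2021) let it persist for a small share of units, and Dzemski and Okui (2024) extend their confidence sets to serially correlated errors. Nishi and Okui (2026) use those sets for inference on a unit's own coefficient. The guarantees for the true parameters in these papers let $T$ grow. Hur, Nath, and Allen (2026) construct conformal sets for single cluster labels.

With $T$ fixed, the model is a nonparametric mixture. Hall and Zhou (2003), Allman, Matias, and Rhodes (2009) and Kasahara and Shimotsu (2009) identify mixtures from independence or Markov restrictions that hold *given the group*. A continuously distributed fixed effect or error variance generally violates these restrictions. Kitamura and Laage (2018) use regressors that are independent of the errors. Without regressors, $2G-1$ i.i.d. draws per unit are necessary and sufficient to identify $G$ arbitrary distributions (Vandermeulen and Scott 2019).

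For random coefficients, Arellano and Bonhomme (2012) and Botosaru and Powell (2026a) identify distributions using independence between errors and coefficients. Botosaru and Powell (2026b) identify moments under homogeneity across regressor histories. We impose neither restriction. Exchangeability is a familiar assumption in panels (e.g., Honoré 1992), but we know of no earlier identification threshold of factorial order.

Several of our tools are borrowed. Deducing uniqueness from the linear independence of $2G$ vectors of exponentials is standard in array processing (Wax and Ziskind 1989). Splitting the periods into blocks follows Allman, Matias, and Rhodes (2009). The determinant that removes the labels in the proof of Theorem 4 is a form of functional differencing (Bonhomme 2012). Our statistic is a kernel discrepancy in the sense of Bierens (1982) and Gretton et al. (2012).

Lemma B.4 builds on the representation of exchangeable vectors as signed mixtures (Kerns and Székely 2006). Theorem 5(i) is Shannon's source coding argument. The passage from moments to Wasserstein distance is as in Tian, Kong, and Valiant (2017), where $T$ binary observations per unit give accuracy of order $1/T$.

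## 3. Setting

For $i=1,\dots,N$ and $t=1,\dots,T$, let

$$y_{it}=x_{it}'\beta_{g_i^0,t}+u_{it},\tag{1}$$

where $x_{it}\in\mathbb R^p$ and $g_i^0\in\mathbb G=\{1,\dots,G\}$, with $G\ge2$. Stack the periods into $y_i,u_i\in\mathbb R^T$ and $x_i\in\mathbb R^{T\times p}$, and put $z_i=(x_i,y_i)$. For a coefficient array $b$, the curve of group $g$ is $m(x,b_g)=(x_t'b_{g,t})_{t\le T}$.

We identify permutations $\sigma\in\mathbb S_T$ with permutation matrices and write $K=T!$. The vector of ones is $\mathbf 1$, and $|\cdot|$ denotes the Euclidean norm or the cardinality of a set.

**Assumption 1.** Conditional on $(x_i,g_i^0)_{i\le N}$, the vectors $u_1,\dots,u_N$ are independent, and $\sigma u_i$ has the same distribution as $u_i$ for all $i$ and $\sigma$.

Fixed effects are part of $u_i$. We consider two linear spaces $\mathcal V$ of coefficient arrays.

**Example 1** (Grouped slopes). The coefficients are time-invariant, $\beta_{g,t}=\beta_g$.

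**Example 2** (Group-specific time effects). Here $x_{it}=(1,w_{it}')'$ and
$$y_{it}=\eta_{g_i^0,t}+w_{it}'\theta_{g_i^0,t}+u_{it}.$$
Since $u_i$ absorbs levels, we normalize $\eta_{g,1}=0$.

The parameter space $\mathbb B\subset\mathcal V$ is compact, contains $\beta$, and is invariant under relabeling of the groups. It may impose further restrictions, such as a common $\theta$.

## 4. Procedure

### 4.1. Motivation

A *structure* is a pair $(b,Q)$, where $b\in\mathcal V$ and $Q$ is a distribution of $(g_i,x_i,y_i)$ under which $y_i-m(x_i,b_{g_i})$ is exchangeable given $(g_i,x_i)$. For $v,\lambda\in\mathbb R^T$, define

$$e(v,\lambda)=\big(\exp(\mathrm i\lambda'\sigma v)\big)_{\sigma\in\mathbb S_T}\in\mathbb C^K,$$

$$\phi_g(\lambda\mid x)=\mathbb E_Q\big[1\{g_i=g\}\exp\big(\mathrm i\lambda'(y_i-m(x,b_g))\big)\mid x_i=x\big].$$

By exchangeability, for almost every $x$ and all $\lambda$,

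$$\mathbb E_Q[e(y_i,\lambda)\mid x_i=x]=\sum_{g\in\mathbb G}\phi_g(\lambda\mid x)\,e(m(x,b_g),\lambda).\tag{2}$$

The left-hand side is observable and has $T!$ entries. It must lie in a subspace of dimension at most $G$ that the coefficients determine. Its coordinates in that subspace give the group shares and error distributions. This suggests that little more is needed than a test of whether the residuals are exchangeable within each proposed group.

### 4.2. Joint confidence set

Let
$$\psi(r,\lambda)=\exp(\mathrm i\lambda'r)-K^{-1}\sum_\sigma\exp(\mathrm i\lambda'\sigma r),$$
and let $\gamma$ be the standard normal distribution of $(\lambda,s)\in\mathbb R^T\times\mathbb R^{Tp}$. For any $b$ and any distribution $Q$, put

$$F_g(\lambda,s)=\mathbb E_Q\big[1\{g_i=g\}\,\psi(y_i-m(x_i,b_g),\lambda)\exp(\mathrm i s'\operatorname{vec}x_i)\big],$$

$$S(b,Q)^2=\sum_g\int|F_g|^2\,d\gamma .$$

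By uniqueness of Fourier transforms, $S(b,Q)=0$ exactly when $(b,Q)$ is a structure.

A *fractional assignment* $q$ gives each unit a probability vector $q_i=(q_{ig})_{g\in\mathbb G}$. Membership vectors are the special case with entries zero and one. Let $Q_q$ put mass $q_{ig}/N$ on $(g,z_i)$. Our statistic is $\hat S(b,q)=S(b,Q_q)$. With $r_{ig}=y_i-m(x_i,b_g)$ and $\kappa(v)=\exp(-|v|^2/2)$, it has the closed form

$$\hat S(b,q)^2=\frac1{N^2}\sum_{g,i,j}q_{ig}q_{jg}\,\kappa(x_i-x_j)\Big[\kappa(r_{ig}-r_{jg})-\frac1K\sum_\sigma\kappa(r_{ig}-\sigma r_{jg})\Big].$$

For $0<\alpha<1$, define

$$\hat R_\alpha=\Big\{(b,q):b\in\mathbb B,\ \sqrt N\,\hat S(b,q)\le1+\sqrt{2\log(1/\alpha)}\Big\}.$$

Let $\hat B_\alpha$ be its projection on $b$. The joint confidence set for group membership is

$$\hat C_\alpha=\{\mathbf g\in\mathbb G^N:(b,\mathbf g)\in\hat R_\alpha\text{ for some }b\}.$$

**Theorem 1.** *Under Assumption 1, for all $N$ and $T$,*
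$$P\big((\beta,\mathbf g^0)\in\hat R_\alpha\big)\ge1-\alpha.$$

No separation or rank condition is needed for coverage. The range of any function over $\hat R_\alpha$ is a confidence set for its true value, simultaneously for all functions. One example is the misclassification rate of a clustering $\hat{\mathbf g}$,

$$\ell(\hat{\mathbf g},q)=\min_{\tau}\frac1N\sum_{i}\big(1-q_{i,\tau(\hat g_i)}\big),$$

where $\tau$ ranges over relabelings. Its true value is $\ell(\hat{\mathbf g},\mathbf g^0)$.

There is no need to list the $G^N$ membership vectors. For fixed $b$, the constraint on $q$ is convex quadratic, so bounding a linear function of $q$ is a convex program. The search over $b$ is not convex, but its dimension does not depend on $N$.

### 4.3. Estimators and unit-wise sets

Let $\hat\beta$ be the coefficient part of a minimizer of $\hat S(b,q)$ over $b\in\mathbb B$ and $q$. To estimate membership probabilities, let $\hat q$ be the assignment part of a solution to

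$$\min_{b\in\mathbb B,\,q}\ \sum_i|q_i|^2\quad\text{subject to}\quad\hat S(b,q)\le N^{-1/4}.\tag{3}$$

If (3) is infeasible, choose $\hat q$ arbitrarily.

*Remark 1.* Unit-wise sets follow by the method of Berger and Boos (1994). Given $(b,g)$, DO's recentered sums are $r_{ig}'(m(x_i,b_h)-m(x_i,b_g))$ for $h\ne g$. Let $p_i(b,g)$ be the $p$-value of their maximum under the $K$ permutations of $r_{ig}$. It is valid at $(\beta,g_i^0)$. Hence $\{b_g:b\in\hat B_\alpha,\ g\in\mathbb G,\ p_i(b,g)>\alpha'\}$ covers unit $i$'s coefficients with probability at least $1-\alpha-\alpha'$.

## 5. Identification and asymptotic results

### 5.1. Framework and assumptions

We hold $T$ and $G$ fixed and let $N\to\infty$.

**Assumption 2.** The triples $(g_i^0,x_i,y_i)$ are i.i.d. with distribution $Q_0$, the pair $(\beta,Q_0)$ is a structure, and one of the following holds.

**(A)** The model is Example 1 and $2G\le T!$. The slopes are distinct and every group has positive probability. Either $x_i$ has a Lebesgue density, or $p=1$ and the entries of $x_i$ are almost surely distinct.

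**(B)** The model is Example 2 and $G<\lfloor T/2\rfloor!$. The regressors $w_i$ are absent or have a Lebesgue density. With positive probability, $Q_0(g\mid x_i)>0$ for all $g$. Finally, $\eta\notin\mathcal N(\theta)$.

The set $\mathcal N(\theta)$ is defined in Appendix A. It has Lebesgue measure zero for every $\theta$, and it does not depend on the distributions of errors, regressors or groups.

### 5.2. The number of periods needed

**Theorem 2.** *Suppose that Assumption 2 holds. If a structure $(b,Q)$ gives $z_i$ the same distribution as $Q_0$, then $(b,Q)=(\beta,Q_0)$ after relabeling the groups.*

The competing structure may have empty groups or coinciding coefficients. In case (A), the proof uses only that the two structures have at most $T!$ distinct slopes between them. The number of groups is therefore identified too, provided it is known to be at most $T!/2$.

The bound in (A) cannot be improved, even under independence over time.

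**Theorem 3.** *Let $T\ge2$, $2G>T!$ and $k\ge1$. For every $p$ and every distribution of $x_i$, Example 1 has two structures with the following properties.*

1. *Each has $G$ distinct slopes, all with positive probability.*
2. *They give $z_i$ the same distribution.*
3. *Their slopes differ and their group shares differ, under every relabeling.*
4. *In both, the errors are i.i.d. over time given $x_i$, $g_i$ and a latent unit-specific distribution. That distribution has a density and a finite $k$th moment.*

The slopes can be placed in any given open set. Any confidence set for the slopes that is valid under such errors must contain both configurations with probability at least $1-2\alpha$, for every $N$.

### 5.3. The confidence set and the estimators

Let $q_i^0=(Q_0(g\mid z_i))_{g\in\mathbb G}$ be the true membership probabilities, and let
$$H=-\mathbb E\log Q_0(g_i^0\mid z_i).$$
In comparisons with the truth, each pair $(b,q)$ is relabeled so that $b$ is closest to $\beta$. Suprema over empty sets are zero.

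**Theorem 4.** *Suppose that Assumption 2 holds and $\mathbb E|x_i|<\infty$.*

*(i) Both $\sup_{b\in\hat B_\alpha}|b-\beta|$ and $|\hat\beta-\beta|$ are $O_p(N^{-1/2})$.*

*(ii) For every bounded measurable $h$,*
$$\sup_{(b,q)\in\hat R_\alpha}\Big|\frac1N\sum_{i,g}q_{ig}h(g,z_i)-\frac1N\sum_ih(g_i^0,z_i)\Big|\to_p0 .$$

*(iii) $|\hat C_\alpha|\le\exp(NH+o_p(N))$.*

*(iv) $N^{-1}\sum_i|\hat q_i-q_i^0|^2\to_p0$. For every clustering $\hat{\mathbf g}$ computed from the data,*
$$\ell(\hat{\mathbf g},\hat q)-\ell(\hat{\mathbf g},\mathbf g^0)\to_p0 .$$
*The misclassification rate of $\hat g_i=\arg\max_g\hat q_{ig}$ converges in probability to the Bayes error $1-\mathbb E\max_gq_{ig}^0$.*

By (ii), the confidence intervals for group shares and for between-group differences in bounded functions of the data shrink to points. This happens even when no unit can be classified reliably.

The next result shows that (iii) is best possible. It also explains why we abandon the product form of DO's set when $T$ is fixed.

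**Theorem 5.** *Let the units be i.i.d. from $Q_0$. Let $C\subset\mathbb G^N$ be computed from the data and from $Q_0$, with $P(\mathbf g^0\in C)\ge1-\alpha$. Fix $\epsilon>0$.*

*(i) With probability at least $1-\alpha-o(1)$, we have $|C|\ge\exp(N(H-\epsilon))$.*

*(ii) Suppose that $C=\prod_iC_i$ and $\min_gq^0_{ig}>0$ almost surely. With probability at least $1-\alpha-o(1)$, we have $C_i=\mathbb G$ for all but at most $\epsilon N$ units.*

### 5.4. Heterogeneity without groups

Groups are often regarded as an approximation. We therefore ask what remains if the slopes are arbitrarily distributed.

**Theorem 6.** *Consider all models $y_i=x_i\beta_i+u_i$ in which $p=1$, $T\ge2$, the entries of $x_i$ are almost surely distinct, $|\beta_i|\le L$, and $u_i$ is exchangeable given $(\beta_i,x_i)$.*

*(i) $\mathbb E[\beta_i^k\mid x_i]$ is identified for $k\le T!-1$. In general it is not identified for $k=T!$.*

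*(ii) The slope distributions of two observationally equivalent models are within 1-Wasserstein distance $\pi L/T!$. For some pairs the distance is at least $2L/T!$.*

*(iii) If $\beta_i$ takes fewer than $T!/2$ values, the joint distribution of $(\beta_i,z_i)$ is identified among all these models.*

In the setting of (iii), the existence of groups need not be assumed. It is revealed by the distribution of the data.

# Appendix

## A. Proofs of main results

Write $e(v)$ for the function $\lambda\mapsto e(v,\lambda)$, and define

$$\dot e(v,d):\ \lambda\mapsto\big((\lambda'\sigma d)\exp(\mathrm i\lambda'\sigma v)\big)_\sigma .$$

We call a finite family of such functions *free* if its values are linearly independent at some $\lambda$. The minors are real analytic, so a free family is linearly independent at almost every $\lambda$. The same notation applies to vectors of any length. For $I\subset\{1,\dots,T\}$, the functions $e_I$ and $\dot e_I$ are built from the coordinates in $I$. The letter $c$ denotes positive constants that may change between lines.

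**The exceptional set.** In case (B), let $n=\lfloor T/2\rfloor$. Since $n!>G\ge2$, we have $n\ge3$. A *block* is a set of $n$ consecutive periods. Call $(m_1,\dots,m_G)\in(\mathbb R^T)^G$ *regular* if:

- each difference $m_g-m_h$ with $g\ne h$ has distinct entries; and
- the conclusions of Lemma B.3 hold for the restrictions to every block and to its complement.

Almost every configuration is regular. Regularity is unaffected by adding a multiple of $\mathbf 1$ to any $m_g$. Thus, for fixed $\theta$ and $w$, the curves $m(x,\beta_g)$ are regular for almost every normalized $\eta$.

Let $\mathcal N(\theta)$ be the set of $\eta$ for which regularity does not hold at Lebesgue-almost every $w$. By Fubini's theorem it is a null set. If $w$ is absent, it is the set of irregular $\eta$.

We also use the following fact in case (B). For a normalized coefficient path $\delta_g$,

$$m(x_i,\delta_g)\in\mathbb R\mathbf 1\text{ with positive probability}\quad\Longrightarrow\quad\delta_g=0.\tag{4}$$

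Indeed, each difference of two entries of $m(x,\delta_g)$ is affine in $w$. If it vanishes on a set of positive measure, it vanishes identically. The slopes are then zero, and the intercepts are equal and hence zero.

### Proof of Theorem 1

Condition on $(x_i,g_i^0)_{i\le N}$. Then $\hat S(\beta,\mathbf g^0)=\|N^{-1}\sum_i\zeta_i\|$ in $L^2(\gamma;\mathbb C^G)$. Here component $g_i^0$ of $\zeta_i$ is $\psi(u_i,\lambda)\exp(\mathrm is'\operatorname{vec}x_i)$, and its other components are zero.

Averaging over permutations of $\lambda$ is an orthogonal projection in $L^2(\gamma)$, so $\|\zeta_i\|\le1$. By Assumption 1, the $\zeta_i$ are independent with mean zero. Hence

$$\mathbb E\,\hat S(\beta,\mathbf g^0)^2\le1/N.\tag{5}$$

Changing one $u_i$ changes $\hat S$ by at most $2/N$. The bounded differences inequality (McDiarmid 1989) gives $P(\hat S>N^{-1/2}+t)\le\exp(-Nt^2/2)$. Take $t=\sqrt{2\log(1/\alpha)/N}$. ∎

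### Proof of Theorem 2

Let $\phi_g^0$ and $\phi_h$ be the functions in (2) for the two structures. Put $m_g=m(x,\beta_g)$ and $\tilde m_h=m(x,b_h)$. For almost every $x$,

$$\sum_g\phi_g^0\,e(m_g)=\sum_h\phi_h\,e(\tilde m_h).\tag{6}$$

*Case (A).* At most $2G\le K$ distinct slopes occur in (6). By Lemma B.2, their functions $e(\cdot)$ are free for almost every $x$. Comparing coefficients gives
$$\phi_g^0=\sum_{h:\,b_h=\beta_g}\phi_h$$
for almost every $\lambda$, and by continuity for all $\lambda$.

Set $\lambda=0$ and integrate over $x$. Since group $g$ has positive probability, $\beta_g$ occurs among the $b_h$. The $G$ true slopes are distinct, so after relabeling $b=\beta$ and $\phi_g=\phi_g^0$. These functions determine the distribution of $(g_i,y_i)$ given $x_i$.

*Case (B).* Fix an $x$ at which (6) holds, the true curves are regular, and all $Q_0(g\mid x)$ are positive. Such $x$ have positive probability. Fix a block $I$. The entries of (6) indexed by permutations that preserve $I$ form the matrix identity

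$$\sum_g\phi^0_g\,e_I(m_g)\,e_{I^c}(m_g)'=\sum_h\phi_h\,e_I(\tilde m_h)\,e_{I^c}(\tilde m_h)' .$$

For almost every $\lambda$ near zero, all $\phi_g^0$ are nonzero and the left-hand side has rank $G$. The $e_I(\tilde m_h)$ are then linearly independent and span the same space as the $e_I(m_g)$. By Lemma B.3(i), there is a map $\tau_I$ such that $\tilde m_h-m_{\tau_I(h)}$ is constant on $I$. Linear independence makes $\tau_I$ a bijection.

Adjacent blocks share at least two periods, and differences of true curves have distinct entries. Therefore $\tau_I$ does not depend on $I$, and $\tilde m_h-m_{\tau(h)}\in\mathbb R\mathbf 1$ for a single $\tau$.

Some $\tau$ occurs for a set of $x$ with positive probability. By (4), $b=\beta$ after relabeling. The $e(m_g)$ are free for almost every $x$, because the matrices $e_I(m_g)e_{I^c}(m_g)'$ are linearly independent at almost every $\lambda$. So (6) gives $\phi_g=\phi_g^0$ and $Q=Q_0$. ∎

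### Proof of Theorem 3

Let $v$ be the first column of $x_i$ and fix $\Delta>0$. Let $V$ be the vector in Lemma B.4, and let $A$ be a random subset of $\mathbb S_T$. Take $x_i$, $V$ and $A$ independent, and set

$$y_i=\Delta\sum_{\sigma\in A}(v-\sigma v)+\Delta K(1+|v|)V.\tag{7}$$

This is model (1) with slope $\Delta|A|$ on the first regressor, zero slopes on the others, and error

$$u_i=\Delta K(1+|v|)(U+V),\qquad U=-\frac{\sum_{\sigma\in A}\sigma v}{K(1+|v|)} .$$

In the first structure, let $A$ be uniform on the subsets of even size. In the second, let it be uniform on those of odd size. The group is determined by $|A|$.

Given $|A|$, the distribution of $A$ is invariant under left multiplication. Hence $U$ is exchangeable given the group and $x_i$. Since $|U|\le1$, Lemma B.4 gives property 4.

The identity permutation contributes zero to (7). In both structures, $A\setminus\{\mathrm{id}\}$ is uniform on the subsets of $\mathbb S_T\setminus\{\mathrm{id}\}$. This gives property 2.

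The first structure has the $K/2+1$ slopes $0,2\Delta,\dots,K\Delta$. The second has the $K/2$ slopes $\Delta,3\Delta,\dots,(K-1)\Delta$. Since $K$ is even, $G\ge K/2+1$.

Mix each structure, with a small weight $\epsilon$, with one common structure that has i.i.d. normal errors and $G-K/2$ slopes. One of these slopes is zero and the rest are new. Both mixtures have exactly $G$ slopes, and the slope sets differ. For small $\epsilon$, the first has $K/2+1$ group shares above $\epsilon$ and the second has $K/2$. This gives properties 1 and 3.

Finally, decreasing $\Delta$ and adding a common slope moves all slopes into any given open set. ∎

### Proof of Theorem 4

Let $\mathcal R_N$ be the set of relabeled pairs with $b\in\mathbb B$ and $\hat S(b,q)\le N^{-1/4}$. For large $N$ it contains the relabeled elements of $\hat R_\alpha$.

*Step 1: consistency and (ii).* Almost surely, the empirical distribution of the $z_i$ converges weakly. On this event, take any $(b_N,q_N)\in\mathcal R_N$ along a subsequence. The measures $Q_{q_N}$ are tight, so along a further subsequence $(b_N,Q_{q_N})\to(b,Q)$, where $Q$ has the true $z$-marginal.

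The integrands defining $F_g$ are bounded and converge uniformly on compact sets. Thus each $F_g$ converges pointwise, and $S(b,Q)=0$ by bounded convergence. The $\beta_g$ are distinct, so Theorem 2 and the labeling convention give $(b,Q)=(\beta,Q_0)$. Consequently, almost surely,

$$\sup_{\mathcal R_N}|b-\beta|\to0,\qquad\sup_{\mathcal R_N}\Big|\int h\,dQ_q-\int h\,dQ_0\Big|\to0\tag{8}$$

for bounded continuous $h$.

For bounded measurable $h$, choose a bounded continuous $\tilde h$ with $\mathbb E\max_g|h-\tilde h|(g,z_i)$ arbitrarily small. For every $q$,
$$\int|h-\tilde h|\,dQ_q\le N^{-1}\sum_i\max_g|h-\tilde h|(g,z_i).$$
The law of large numbers extends (8) to $h$ and yields (ii).

*Step 2: (iii).* Let $f(g\mid z)=(1-\epsilon)Q_0(g\mid z)+\epsilon/G$, and apply (8) to $h=-\log f$. Eventually, every relabeled element of $\hat C_\alpha$ satisfies
$$\prod_if(g_i\mid z_i)\ge\exp\{-N(H-\log(1-\epsilon)+\epsilon)\}.$$
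These products sum to one over $\mathbb G^N$. Hence $|\hat C_\alpha|\le G!\exp\{N(H-\log(1-\epsilon)+\epsilon)\}$. Let $\epsilon\downarrow0$.

*Step 3: (iv).* The summands of $\hat S(\beta,q^0)$ are $\mathbb E[\zeta_i\mid z_i]$. They are i.i.d., have mean zero, and have norm at most one. So $(\beta,q^0)$ is feasible in (3) with probability tending to one. On that event $\sum_i|\hat q_i|^2\le\sum_i|q_i^0|^2$, and

$$\frac1N\sum_i|\hat q_i-q_i^0|^2\le\frac2N\sum_i(q_i^0-\hat q_i)'q_i^0 .$$

The right-hand side tends to zero by (8) with $h(g,z)=Q_0(g\mid z)$.

Given the data, the $g_i^0$ are independent with distributions $q_i^0$. Chebyshev's inequality, applied for each relabeling, gives $\ell(\hat{\mathbf g},\mathbf g^0)-\ell(\hat{\mathbf g},q^0)\to_p0$. By the Cauchy–Schwarz inequality, $q^0$ may be replaced by $\hat q$. For the arg max rule,
$$\ell(\hat{\mathbf g},\hat q)=1-N^{-1}\sum_i\max_g\hat q_{ig},$$
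which converges to the Bayes error.

*Step 4: a moment that does not involve the labels.* For a set $J$ of $G+1$ permutations, let $D_J(b,z,\lambda)$ be the minor with rows $J$ of

$$\big[\,e(y,\lambda),\ e(m(x,b_1),\lambda),\ \dots,\ e(m(x,b_G),\lambda)\,\big].$$

Regard
$$\Xi_N(b)=N^{-1}\sum_iD_J(b,z_i,\lambda)\exp(\mathrm is'\operatorname{vec}x_i)$$
as a function of $(J,\lambda,s)$. We use the $L^2$ norm with counting measure on $J$, Lebesgue measure on $\{|\lambda|<1\}$, and weight $\exp(-|s|^2)$ on $\mathbb R^{Tp}$. We claim that

$$\|\Xi_N(b)\|\le c\,\hat S(b,q)\quad\text{for all }b\in\mathbb B\text{ and all }q.\tag{9}$$

Fix $g$ and let $r=y-m(x,b_g)$. From the first column, subtract the column of group $g$ multiplied by $K^{-1}\sum_\rho\exp(\mathrm i\lambda'\rho r)$. The determinant is unchanged, and entry $\sigma$ of the first column becomes
$$\exp(\mathrm i\lambda'\sigma m(x,b_g))\,\psi(r,\sigma'\lambda).$$
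The curves are linear in $x$, so the Leibniz expansion reads

$$D_J=\sum_{l=1}^{(G+1)!}\pm\,\psi(r,\sigma_l'\lambda)\exp(\mathrm is_{gl}'\operatorname{vec}x).$$

The vectors $s_{gl}$ depend on $(J,b,\lambda)$ but not on the data, and they are uniformly bounded. Multiply by $q_{ig}\exp(\mathrm is'\operatorname{vec}x_i)/N$ and sum over $g$ and $i$. With $F_g$ evaluated at $(b,Q_q)$, we obtain

$$\Xi_N(b)=\sum_{g,l}\pm F_g(\sigma_l'\lambda,\,s+s_{gl}).$$

The map $(\lambda,s)\mapsto(\sigma_l'\lambda,s+s_{gl})$ preserves Lebesgue measure. Moreover, $\exp(-|s|^2)\le c\exp(-|s+s_{gl}|^2/2)$. This proves (9).

*Step 5: the derivative is injective.* Let $\Gamma_N$ be the derivative of $\Xi_N$ at $\beta$, and let $\Gamma=\mathbb E\Gamma_N$. The expectation exists because the derivative of $D_J$ is bounded by $c|x|$.

For $\delta\in\mathcal V$, put $d_g=m(x,\delta_g)$. By (2) and multilinearity, the derivative of $D_J$ in direction $\delta$ has conditional mean, given $x$, equal to $-\mathrm i$ times the minor with rows $J$ of

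$$\Big[\sum_g\phi_g^0\,\dot e(m_g,d_g),\ e(m_1),\ \dots,\ e(m_G)\Big].$$

Suppose that $\Gamma\delta=0$. Fourier uniqueness in $s$ and continuity in $\lambda$ show that all these minors vanish on $\{|\lambda|<1\}$ for almost every $x$. Since the $e(m_g)$ are free,

$$\sum_g\phi_g^0\,\dot e(m_g,d_g)\in\operatorname{span}\{e(m_1),\dots,e(m_G)\}\tag{10}$$

for almost every such $\lambda$.

In case (A), Lemma B.2 and (10) force $\phi_g^0(0\mid x)=0$ almost surely for every $g$ with $\delta_g\ne0$. Every group has positive probability, so $\delta=0$.

In case (B), take $x$ and $I$ as in the proof of Theorem 2. On the permutations that preserve $I$, the function $\dot e$ equals $\dot e_I\otimes e_{I^c}+e_I\otimes\dot e_{I^c}$. Reduce the first factor in (10) modulo $\operatorname{span}\{e_I(m_h):h\in\mathbb G\}$. This leaves
$$\sum_g\phi_g^0\,[\dot e_I(m_g,d_g)]\otimes e_{I^c}(m_g)=0.$$
For almost every $\lambda$ near zero, the second factors are linearly independent and the $\phi_g^0$ are nonzero. So each $\dot e_I(m_g,d_g)$ lies in that span. By Lemma B.3(ii), $d_g$ is constant on every block. Hence $d_g\in\mathbb R\mathbf 1$, and $\delta=0$ by (4).

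Since $\mathcal V$ is finite-dimensional, $\|\Gamma\delta\|\ge c_0|\delta|$ for some $c_0>0$.

*Step 6: (i).* Each $D_J$ is a signed sum of complex exponentials whose phases are affine in $b$, with gradients bounded by $c|x|$. With $\delta=b-\beta$, this gives

$$\|\Xi_N(b)-\Xi_N(\beta)-\Gamma\delta\|\le|\delta|\Big(\|\Gamma_N-\Gamma\|+\frac cN\sum_i|x_i|\min\{1,|\delta||x_i|\}\Big).$$

By (8), the law of large numbers and dominated convergence, the bracket tends to zero almost surely, uniformly on $\mathcal R_N$. Steps 4 and 5 then give, eventually and throughout $\mathcal R_N$,

$$|b-\beta|\le c\big(\hat S(b,q)+\hat S(\beta,\mathbf g^0)\big).$$

Together with (5), this proves the claim for $\hat B_\alpha$. The minimum of $\hat S$ is at most $\hat S(\beta,\mathbf g^0)$, so it also proves the claim for $\hat\beta$. ∎

### Proof of Theorem 5

(i) By the law of large numbers, $\prod_iQ_0(g_i^0\mid z_i)\le\exp(-N(H-\epsilon/2))$ with probability tending to one. Condition on the data and suppose that $|C|<\exp(N(H-\epsilon))$. The elements of $C$ that satisfy the first inequality have total conditional probability at most $\exp(-N\epsilon/2)$. Hence
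$$P\big(\mathbf g^0\in C,\ |C|<\exp(N(H-\epsilon))\big)\to0.$$

(ii) Choose $\delta>0$ with $P(\min_gq_{ig}^0<\delta)<\epsilon/2$. With probability tending to one, at most $\epsilon N/2$ units have $\min_gq^0_{ig}<\delta$. If in addition more than $\epsilon N$ units have $C_i\ne\mathbb G$, the conditional coverage probability is at most $(1-\delta)^{\epsilon N/2}$, which tends to zero. ∎

### Proof of Theorem 6

(i) Fix $x$ and choose $\lambda$ such that the $K$ numbers $\nu_\sigma=\lambda'\sigma x$ are distinct. For $k<K$, solve the Vandermonde system
$$\sum_\sigma a_\sigma\nu_\sigma^j=k!\,1\{j=k\},\qquad j=0,\dots,K-1.$$
Then $\sum_\sigma a_\sigma\exp(\mathrm i\omega t\nu_\sigma)=(\mathrm i\omega t)^k+O(|\omega|^K)$, uniformly in $|t|\le L$. By exchangeability,

$$(\mathrm i\omega)^{-k}\sum_\sigma a_\sigma\mathbb E[\exp(\mathrm i\omega\lambda'\sigma y_i)\mid x]=\mathbb E[\beta_i^k\exp(\mathrm i\omega\lambda'u_i)\mid x]+O(|\omega|^{K-k}).$$

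The left-hand side is observable. As $\omega\to0$, the right-hand side tends to $\mathbb E[\beta_i^k\mid x]$.

For $k=K$, use the two models (7) with $\Delta=2L/K$, and subtract $Lx_i$ from $y_i$. Their $K$th moments differ by
$$2^{1-K}\sum_{j=0}^K(-1)^j\binom Kj(j\Delta-L)^K=2^{1-K}K!\,\Delta^K\ne0.$$

(ii) By Jackson's theorem (Cheney 1966, Chapter 4), a 1-Lipschitz function on $[-L,L]$ is within uniform distance $\pi L/(2K)$ of a polynomial of degree at most $K-1$. Part (i) and Kantorovich duality give the upper bound. In the pair just constructed, the two slope supports are at distance $2L/K$.

(iii) Let $t_1,\dots,t_G$ be the values of $\beta_i$. The polynomial $\prod_g(t-t_g)^2$ has degree below $K$. By (i), its expectation is zero in every equivalent model. Every such model therefore has its slopes in $\{t_1,\dots,t_G\}$. Equation (2) and Lemma B.2 identify the functions $\phi_g$. ∎

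## B. Lemmas

**Lemma B.1.** *Let $t_1,\dots,t_k$ be distinct reals, let $D\subset\{1,\dots,k\}$, and let $\nu_1,\dots,\nu_M$ be distinct reals with $M\ge k+|D|$. For all real $\omega$ outside a discrete set, the vectors*
$$(\exp(\mathrm i\omega t_j\nu_l))_l\quad(j\le k),\qquad(\nu_l\exp(\mathrm i\omega t_j\nu_l))_l\quad(j\in D)$$
*are linearly independent.*

*In particular, if $v\in\mathbb R^n$ has distinct entries and $k+|D|\le n!$, then the family consisting of $e(t_jv)$, $j\le k$, and $\dot e(t_jv,v)$, $j\in D$, is free.*

*Proof.* We may assume $M=k+|D|$. The determinant is an entire function of $\omega$. Suppose it vanishes at $\omega=-\mathrm i$. Then a nonzero real combination of the functions $\exp(t_j\nu)$, $j\le k$, and $\nu\exp(t_j\nu)$, $j\in D$, has $M$ real zeros. But a nonzero real exponential polynomial with $M$ coefficients has at most $M-1$ real zeros, by induction and Rolle's theorem. So the determinant is not identically zero, and its zeros are isolated.

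For the second statement, the vectors $\sigma v$ are distinct. Some $\lambda$ therefore makes the numbers $\lambda'\sigma v$ distinct. Evaluate at $\omega\lambda$ for a suitable $\omega\ne0$. ∎

**Lemma B.2.** *Let $b_1,\dots,b_k\in\mathbb R^p$ be distinct, and let $\delta_j\ne0$ for $j\in D\subset\{1,\dots,k\}$. Suppose that $k+|D|\le T!$ and that $x_i$ satisfies the condition in (A). Almost surely, the family consisting of $e(x_ib_j)$, $j\le k$, and $\dot e(x_ib_j,x_i\delta_j)$, $j\in D$, is free.*

*Proof.* For $p=1$ and distinct entries, this is Lemma B.1. In the density case, choose $a\in\mathbb R^p$ such that the $a'b_j$ are distinct and the $a'\delta_j$ are nonzero. Let $v$ have distinct entries. By Lemma B.1, some maximal minor is nonzero at $x=va'$ and some $\lambda$. For that $\lambda$, the minor is analytic in $x$. It is therefore nonzero for Lebesgue-almost every $x$. ∎

**Lemma B.3.** *Let $n\ge3$ and $G<n!$. For almost every $(a_1,\dots,a_G)\in(\mathbb R^n)^G$, the family $e(a_1),\dots,e(a_G)$ is free, and it remains free after adding any one of the following:*

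*(i) $e(a)$, where $a\notin\bigcup_g(a_g+\mathbb R\mathbf 1)$;*

*(ii) $\dot e(a_g,d)$, where $g\in\mathbb G$ and $d\notin\mathbb R\mathbf 1$.*

*Proof. Step 1: collinear configurations.* We first prove the claims for $a_g=t_gv$, with distinct $t_g$ and almost every $v$.

Let $\mathbf 1_t$ be the $t$th unit vector, with indices taken modulo $n$. Let $\rho_0$ be the cyclic shift $\rho_0\mathbf 1_t=\mathbf 1_{t+1}$, and put $E=\mathrm{id}-\rho_0$. The kernel of $E$ is $\mathbb R\mathbf 1$.

Suppose that $\sigma\ne\rho$ and that $(\sigma-\rho)v$ and $Ev$ are linearly dependent for all $v$. Then $(\sigma-\rho)\mathbf 1_t=k_t(\mathbf 1_t-\mathbf 1_{t+1})$ for some numbers $k_t$. Summing over $t$ shows that $k_t$ is constant. The constant is nonzero, which forces $\{\sigma,\rho\}=\{\mathrm{id},\rho_0\}$.

Linear dependence is a polynomial condition. Thus almost every $v$ has distinct entries and is such that $(\sigma-\rho)v$ is not a multiple of $Ev$ for any other pair. Fix such a $v$.

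Suppose that $a\notin\operatorname{span}\{v,\mathbf 1\}$. Then $Ea$ is not a multiple of $Ev$. Choose $\lambda$ orthogonal to $Ev$, but not to $Ea$ or to any of the other vectors $(\sigma-\rho)v$. The numbers $\lambda'\sigma v$ take $n!-1\ge G$ distinct values.

By Lemma B.1, the vectors $e(a_g,\omega\lambda)$ are linearly independent for small $\omega>0$. Each has equal entries at $\mathrm{id}$ and $\rho_0$, whereas $e(a,\omega\lambda)$ does not. This proves (i) for such $a$. The same argument proves (ii) for $d\notin\operatorname{span}\{v,\mathbf 1\}$.

In the remaining cases, $a=tv+k\mathbf 1$ with $t\notin\{t_1,\dots,t_G\}$, or $d=tv+k\mathbf 1$ with $t\ne0$. Then, respectively,
$$e(a)=\exp(\mathrm ik\lambda'\mathbf 1)\,e(tv),\qquad\dot e(a_g,d)=t\,\dot e(a_g,v)+k(\lambda'\mathbf 1)\,e(a_g).$$
Lemma B.1 applies because $G+1\le n!$.

*Step 2: part (ii).* Fix $g$. The maximal minors of $[e(a_1),\dots,e(a_G),\dot e(a_g,d)]$ are linear in $d$ and vanish for $d\in\mathbb R\mathbf 1$. At a configuration from Step 1, the resulting map from $\mathbf 1^\perp$ to functions of $\lambda$ is injective.

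We can therefore select $n-1$ real or imaginary parts of values of minors that form an invertible map on $\mathbf 1^\perp$. The determinant of this map is analytic in $(a_1,\dots,a_G)$ and nonzero at one point. It is nonzero almost everywhere. This proves (ii), and with it the freeness of $e(a_1),\dots,e(a_G)$.

*Step 3: part (i).* Let $Z$ be the set of $(a_1,\dots,a_G,a)$ for which the $G+1$ functions are not free. Each maximal minor is a signed sum of terms $\exp(\mathrm i\lambda'f)$, with frequency vectors $f$ that are linear in $(a_1,\dots,a_G,a)$. It vanishes identically exactly when the signs cancel within every class of equal frequencies.

For a point of $Z$, the equalities between frequencies that hold there define a linear subspace. That subspace lies in $Z$, since further equalities only merge classes. Hence $Z$ is a finite union of linear subspaces.

Discard the origin and the projections on $(a_1,\dots,a_G)$ of those subspaces whose projection is not onto. This removes a null set. Any remaining point of $Z$ lies on the graph of a linear map $\Lambda:(\mathbb R^n)^G\to\mathbb R^n$ whose whole graph is contained in $Z$.

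By Step 1, for almost every $(t_1,\dots,t_G,v)$ there is a $g$ with
$$\Lambda(t_1v,\dots,t_Gv)-t_gv\in\mathbb R\mathbf 1.$$
For some $g$, this polynomial condition holds on a set of positive measure, and so it holds identically. The configurations $(t_1v,\dots,t_Gv)$ span $(\mathbb R^n)^G$. By linearity, $a=\Lambda(a_1,\dots,a_G)\in a_g+\mathbb R\mathbf 1$. ∎

**Lemma B.4.** *For all $T$ and $k$, there is a random vector $V\in\mathbb R^T$ with the following property. If $U$ is exchangeable, independent of $V$, and satisfies $|U|\le1$, then the distribution of $U+V$ is a countable mixture of distributions $F^{\otimes T}$. Each $F$ has a density and a finite $k$th moment.*

*Proof. Step 1: weights.* Let $\vartheta(j)=(1+|j|)^{-2}$ on $\mathbb Z$. It is summable and satisfies $\vartheta*\vartheta\le c\,\vartheta$. For a set $A=\{j_1<\dots<j_l\}$ of integers with $1\le l\le T$, put

$$W(A)=\vartheta(j_1)\prod_{r=2}^l\vartheta(j_r-j_{r-1}).$$

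These weights are summable. For $a\in\mathbb Z^T$, let $W(a)$ be the weight of its set of values. Then

$$\sum_{A'\supset A,\ |A'|\le T}W(A')\le c\,W(A),\qquad W(a-j)\le c\,(1+|j|)^{2T}W(a)\quad(j\in\mathbb Z^T).\tag{11}$$

For the first bound, insert one point at a time. Use $\vartheta*\vartheta\le c\,\vartheta$ for a point inserted in a gap or on the left, and summability for a point inserted on the right.

For the second bound, note that $\vartheta(0)=1$. Thus $W(a)$ is the same product taken over all $T$ order statistics of $a$. Subtracting $j$ moves each order statistic by at most $|j|$.

*Step 2: a mixture that tolerates perturbations.* As $F$ ranges over the distributions on $A$, the measures $F^{\otimes T}$ span the permutation-invariant signed measures on $A^T$. This holds because a homogeneous polynomial that vanishes on the simplex is zero. Choose a finite spanning family $\mathcal F_A$, the same up to relabeling for all sets of equal size. Define the probability distribution

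$$P_0=c_1\sum_AW(A)\sum_{F\in\mathcal F_A}F^{\otimes T},$$

where $c_1$ normalizes the total mass. By (11), $P_0(a)\le c\,W(a)$.

Let $\Pi$ be a permutation-invariant signed measure on $\mathbb Z^T$ with total mass zero and $|\Pi(a)|\le\epsilon W(a)$. Its restriction to the points with value set $A$ is a combination of the $F^{\otimes T}$, $F\in\mathcal F_A$, with coefficients at most $c\,\epsilon W(A)$ in absolute value. So there is an $\epsilon_0>0$, depending only on $T$, such that $P_0+\Pi$ is a mixture of these product measures whenever $\epsilon\le\epsilon_0$.

*Step 3: the perturbation.* Let $\chi$ be a smooth, even, permutation-invariant real function that equals one on $[-1,1]^T$ and vanishes outside $[-2,2]^T$. Let $f$ be the characteristic function of $U$. For $h\ge1$, expand

$$\chi(\lambda)\big(f(\lambda/h)-1\big)=\sum_{j\in\mathbb Z^T}\mu(j)\exp(\mathrm i\lambda'j),\qquad\lambda\in[-\pi,\pi]^T .$$

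The coefficients $\mu(j)$ are real and permutation-invariant, and they sum to zero. Since $|U|\le1$, the left-hand side and its derivatives of any fixed order are $O(1/h)$, uniformly in the distribution of $U$. Therefore
$$\sum_j|\mu(j)|(1+|j|)^{2T}\le c/h.$$
By (11), $\Pi=P_0*\mu$ satisfies $|\Pi(a)|\le(c/h)W(a)$. Fix $h$, depending only on $T$, such that $c/h\le\epsilon_0$.

Let $\xi$ have i.i.d. coordinates with density proportional to $(\sin(t/r)/t)^r$, where $r\ge k+2$ is even. The coordinates have a finite $k$th moment, and the characteristic function of $\xi$ vanishes outside $[-1,1]^T$.

Take $M\sim P_0$ and $\tilde M\sim P_0+\Pi$, with $U$, $\xi$, $M$ and $\tilde M$ independent. On $[-1,1]^T$, the characteristic function of $\tilde M$ equals that of $M$ multiplied by $f(\lambda/h)$. Hence $U/h+M+\xi$ has the same distribution as $\tilde M+\xi$. By Step 2, this is a mixture of the required form.

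Set $V=h(M+\xi)$. Its distribution does not depend on $U$. ∎
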